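# On the Interiors of Production Sets in Banach Spaces: A Proof by Halving

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khan and Peck proved that a closed convex set in a real ordered Banach space has an interior point if it contains the negative cone and its supporting functionals of norm one all dominate a fixed positive functional, not identically zero on the positive cone. Their proof rests on the Bishop-Phelps Theorem. This note gives a direct proof that uses one geometric series and one application of the separation theorem. The same device yields their theorem for weak * closed sets.

## 1. Introduction

Prices that decentralize a Pareto optimal allocation are obtained by separating convex sets, and with infinitely many commodities the standard separation theorem asks for an interior point; see Debreu [6]. Free disposal supplies one when the positive cone has a nonempty interior, but many commodity spaces, $\ell^1$ and $L^2[0,1]$ among them, lack this property. One response has been to bound marginal rates of substitution, as in Mas-Colell [12] and Khan-Vohra [10]. The condition in [10] is that the normalized functionals supporting a production set have a common nonzero positive lower bound. Khan and Peck [9] discovered that, for a closed convex set with free disposal in a Banach space, this condition already implies the existence of an interior point.

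The proof in [9] is short because its difficult step is quoted. That step is the theorem of Bishop and Phelps [1] that a closed convex set in a Banach space is the intersection of its supporting half-spaces. The usual proofs of the latter find a maximal point for an auxiliary ordering, either directly or through Ekeland's variational principle [7]; see [15, Section 3]. For weak * closed sets, Khan and Peck quote a second theorem, due to Phelps [14].

The purpose of this note is to prove both results of [9] without these theorems and without any maximality principle. The proof turns on one observation about a set $C$ and a ball $B$. If $x+2B$ misses $C$, then either $x+B$ misses $C$, or else $y+B$ misses $C$ for every point $y$ of $C$ in $x+B$. Thus at most one step is needed to halve the scale at which a ball misses $C$. On repeating this, the steps shrink geometrically, and they lead to a support point.

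The idea of touching a convex set with the vertex of a cone and then separating belongs to Bishop and Phelps. The Lemma below is a version of their result, and its geometric part is closely related to the drop theorem of Daneš [5]. What is offered here is the proof by halving, for which we know of no earlier source.

Section 2 contains the complete proofs. Section 3 gives two examples concerning the hypotheses, and Section 4 compares the argument with the classical one.

## 2. The Result

Throughout this section $X$ is a real Banach space, ordered by a convex cone $X_+$ containing $0$. For $f,g$ in the dual $X^*$, the relation $f\geq g$ means that $f(x)\geq g(x)$ for all $x\in X_+$, and $X_+^*=\{f: f\geq 0\}$. A nonzero functional *supports* $C$ *at* $c\in C$ if it attains its maximum over $C$ at $c$. Balls have positive radius and need not be centered at the origin.

Write $g>0$ if $g\geq 0$ and $g(u)>0$ for some $u\in X_+$. This is the sense in which "positive and nonzero" is used in the proof in [9]. When $\geq$ is antisymmetric on $X^*$, it says exactly that $g\geq 0$ and $g\neq 0$. For other cones, Example 1 shows that it is the reading the theorem requires.

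The only result we quote is the separation theorem [16, Theorem 3.4], in the following two forms. The second is used only in connection with Theorem 2.

(S1) If $D$ and $K$ are disjoint nonempty convex sets in a real normed space and $K$ is open, there is a continuous linear functional $f$ with $f(d)<f(k)$ for all $d\in D$ and $k\in K$.

(S2) If $D$ is a nonempty closed convex set in a real locally convex space and $z\notin D$, there is a continuous linear functional $f$ with $\sup_D f<f(z)$.

The main theorem of [9] is the following.

**Theorem 1** (Khan-Peck). *Suppose that $C\subset X$ is closed and convex and that*

(i) $-X_+\subset C$,

(ii) *there is $g\in X^*$, $g>0$, such that $f\geq g$ whenever $f\in X^*$ supports $C$ and $\|f\|=1$.*

*Then $C$ has a nonempty interior. Indeed, if $u\in X_+$ and $g(u)>0$, then $C$ contains the ball $U=\{y:\|y+u\|<g(u)\}$.*

We first carry out the halving.

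**Lemma.** *Let $C$ be a closed convex set in a real Banach space, let $a\in C$, and let $B$ be an open ball such that $a+B$ misses $C$. Put $M=\sup_{b\in B}\|b\|$. Then some continuous linear functional is strictly positive on $B$ and supports $C$ at a point $c$ with $\|c-a\|\leq M$.*

*Proof.* For $t>0$ let

$$A_t=\{x\in C:\ (x+tB)\cap C=\emptyset\}=C\setminus(C-tB).$$

These sets are closed, since $C-tB$ is open. They increase with $t$, since if $x$ and $x+tb$ lie in $C$, so does $x+sb$ for $0<s<t$.

Every $x\in A_{2t}$ is within distance $tM$ of a point of $A_t$. For if $x\notin A_t$, pick any $y\in(x+tB)\cap C$. Then

$$y+tB\ \subset\ x+tB+tB\ =\ x+2tB,$$

which misses $C$, and so $y\in A_t$.

Starting from $x_0=a\in A_1$, we thus obtain $x_n\in A_{2^{-n}}$ with $\|x_n-x_{n-1}\|\leq 2^{-n}M$. By completeness $x_n$ converges to a point $c$, and $\|c-a\|\leq M$. Each $A_t$ is closed and contains all but finitely many terms of the sequence, so $c\in A_t$ for every $t>0$.

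This says that $C-c$ misses the open convex cone $\bigcup_{t>0}tB$. By (S1) there is $f$ such that

$$f(x-c)<t\,f(b)\qquad(x\in C,\ b\in B,\ t>0).$$

Taking $x=c$ shows that $f$ is strictly positive on $B$. Letting $t\to 0$ shows that $f$ supports $C$ at $c$. ‖

*Proof of Theorem 1.* If $U\not\subset C$, the open set $U\setminus C$ contains an open ball $B$. By (i), $0\in C$, so the Lemma with $a=0$ gives a functional $f$ that supports $C$ and is strictly positive on $B$. Normalize so that $\|f\|=1$. Then $f(u)\geq g(u)$ by (ii), and for $b\in B\subset U$,

$$0<f(b)=f(b+u)-f(u)\leq\|b+u\|-g(u)<0,$$

a contradiction. ‖

*Remark.* Hypothesis (i) served only to put $0$ in $C$. Since (ii) is unaffected by translating $C$, every closed convex set satisfying (ii) has $C+U\subset C$.

The Lemma also gives the weak * version. Here the elements of $X$ act as functionals on $X^*$. For $g\in X_+$, write $g>0$ if $u(g)>0$ for some $u\in X_+^*$. When $X_+$ is closed and $X_+\cap(-X_+)=\{0\}$, every nonzero $g\in X_+$ has this property, by (S2) applied to $X_+$ and $-g$.

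**Theorem 2** (Khan-Peck). *Suppose that $C\subset X^*$ is weak \* closed and convex and that*

(i) $-X_+^*\subset C$,

(ii) *there is $g\in X_+$, $g>0$, such that $x\geq g$ whenever $x\in X$ supports $C$ and $\|x\|=1$.*

*Then $C$ has a nonempty norm interior.*

*Proof.* Let $\alpha(x)=\sup_{h\in C}h(x)$ for $x\in X$. By (i), $\alpha\geq 0$. By (S2) in the weak * topology, a functional $h\in X^*$ belongs to $C$ if and only if $h(x)\leq\alpha(x)$ for all $x\in X$. The set

$$E=\{(x,r)\in X\times\mathbb{R}:\ \alpha(x)\leq r\}=\bigcap_{h\in C}\{(x,r):\ h(x)\leq r\}$$

is a closed convex cone in the Banach space $X\times\mathbb{R}$, which we give the maximum norm.

Choose $u\in X_+^*$ with $u(g)>0$. We show that $C$ contains every $z\in X^*$ with $\|z+u\|<u(g)$. If such a $z$ is not in $C$, there is $x_0\in X$ with $z(x_0)>\alpha(x_0)\geq 0$. Take $\delta>0$ with $2\delta\|z\|<z(x_0)$.

The point $a=(x_0,\alpha(x_0))$ is in $E$, and $a+(0,-\delta)$ is not. Hence $a+B$ misses $E$ for some open ball $B$ with center $(0,-\delta)$ and radius at most $\delta$. The Lemma gives a functional $F$ with $F(0,-\delta)>0$ that supports $E$ at a point $(x_1,r_1)$ with $\|x_1-x_0\|\leq 2\delta$. By the choice of $\delta$ we have $z(x_1)>0$, and in particular $x_1\neq 0$.

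After multiplication by a positive number, $F(x,r)=h(x)-r$ with $h\in X^*$. Since $E$ is a cone, the maximum of $F$ over $E$ is $0$. Therefore $h(x)\leq\alpha(x)$ for all $x$, so that $h\in C$, and also $h(x_1)=r_1\geq\alpha(x_1)$. Thus $v=x_1/\|x_1\|$ supports $C$ at $h$. By (ii), $u(v)\geq u(g)$, and

$$0<z(v)=(z+u)(v)-u(v)\leq\|z+u\|-u(g)<0,$$

a contradiction. ‖

*Remark.* Reaching weak * support points through the support function $\alpha$ is a known device. It is used, for example, in [4, Proposition 4], where the Brøndsted-Rockafellar Theorem [3] plays the role that the Lemma plays here.

## 3. Two Examples

Neither example is needed for the proofs. The first explains the convention $g>0$. The second shows that completeness, which entered only in summing a geometric series, cannot be dropped from Theorem 1.

**Example 1.** Let $X=\mathbb{R}^2$, $X_+=\{(s,0):s\geq 0\}$, $C=-X_+$ and $g(s,t)=t$.

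*Claim.* We have $g\geq 0$, $g\neq 0$, and $f\geq g$ for every $f$ supporting $C$. Yet $C$ has an empty interior.

*Proof.* A functional bounded above on $-X_+$ is nonnegative on $X_+$, where $g$ vanishes. The set $C$ is a half-line in the plane. ‖

**Example 2.** Closed convex sets without support points in incomplete spaces are well known; see Klee [11], Borwein-Tingley [2] and Fonf [8]. Here is one with free disposal. Let $X$ be the space of finitely supported real sequences, with the supremum norm, the coordinatewise order and unit vectors $e^n$. Put

$$C=\Big\{x\in X:\ \sum_{n=1}^{\infty}\max\{2^nx_n+2^{-n},\,0\}\leq 1\Big\}.$$

*Claim.* $C$ is closed and convex, contains $-X_+$, and has an empty interior. No continuous linear functional supports $C$, so (ii) of Theorem 1 holds vacuously with $g(x)=x_1$.

*Proof.* The terms of the series are nonnegative, continuous and convex, so $C$ is closed and convex. If $x\leq 0$, the sum is at most $\sum 2^{-n}=1$. If $x\in C$ and $x_n=0$, then $x+2^{-n}e^n\notin C$. This applies to all large $n$, so $x$ is not an interior point.

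Suppose that $f\in X^*$ attains its maximum over $C$ at $x$, and fix $m$. Since $x-e^m\in C$, we have $f(e^m)\geq 0$. For $n>m$ with $x_n=0$, the point $x+2^{-n-m}e^m-4^{-n}e^n$ is in $C$, because the $n$th term of the series falls by $2^{-n}$ and the $m$th rises by at most $2^{-n}$. Hence $f(e^m)\leq 2^{m-n}f(e^n)\leq 2^{m-n}\|f\|$. Letting $n\to\infty$ gives $f(e^m)=0$. Thus $f=0$. ‖

## 4. The Argument of Bishop and Phelps

Any proof of Theorem 1 has to come to terms with the existence of support points, since that part of the Bishop-Phelps Theorem can be recovered from it.

*Claim.* Theorem 1 and (S1) imply that every nonempty closed convex proper subset $D$ of a real Banach space $Y$ has a supporting functional.

*Proof.* Suppose $D$ has none, and translate so that $0\in D$. Let $X=Y\times\mathbb{R}$ with the maximum norm, $X_+=\{0\}\times[0,\infty)$ and $C=D\times(-\infty,0]$. The only functional of norm one supporting $C$ is $g(y,r)=r$, and $g>0$. By Theorem 1, $C$ has an interior point, and hence so does $D$. Separating a boundary point of $D$ from its interior now gives a supporting functional, a contradiction. ‖

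The comparison to be made is therefore with the proof in [9] together with a proof of the theorem it quotes. The classical route has four stages.

1. Order $C$ by a suitable closed cone with nonempty interior, along which a linear functional controls the norm.
2. Find a maximal point. This is done by Zorn's Lemma, after showing that chains converge, or by choosing near-maximizers in successive sections of $C$ and showing that their diameters tend to zero.
3. Separate $C$ from the cone placed at that point, and deduce that $C$ is the intersection of its supporting half-spaces.
4. Check that a fixed ball lies in all these half-spaces.

Ekeland's principle [7] and the drop theorem [5] each package the first two stages. A treatment of support points by way of the former and the subdifferential sum rule is given by Mordukhovich-Nam [13, Theorem 2.5 and Corollary 2.6].

In Section 2 the first two stages are replaced by the identity $tB+tB=2tB$. The construction uses no auxiliary order and maximizes nothing, even approximately. Any point of $(x+tB)\cap C$ serves as the next step, and the bounds on the steps are fixed in advance, as in the familiar proof of the open mapping theorem. From the third stage only the separation remains. The closing inequality in the proof of Theorem 1 is the estimate of Khan and Peck.
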